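\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}

\title{An Umbrella Converse for Data Exchange\\ with Message-wise Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data exchange over a broadcast link with uncoded storage, a bit wanted by $p$ nodes and held by $q$ others contributes at least $p/(p+q-1)$ to the communication load. Krishnan, Natarajan and Lalitha used this bound to unify converses in caching, shuffling and computing, and asked for a counterpart when the storage is coded. We give one for storage codes that act on each message separately and are otherwise arbitrary. The storage may be nonlinear, and the zero-error communication scheme may be nonlinear and interactive. If a message is wanted by $p$ nodes that store nothing about it, and occupies $q$ times its size in storage, then it still contributes at least $(1-\epsilon)p/(p+q-1)$ per bit, where $\epsilon=\min\{4/27,e^{-(p+q-1)/p}\}$. For linear storage we remove the factor $1-\epsilon$, and we also give a bound that allows linear coding across messages. As applications, we show that known converses for device-to-device caching, decentralized shuffling and cascaded distributed computing survive message-wise coding up to the factor $1-\epsilon$, when the number of nodes grows and the storage overhead is fixed. Whether this factor is needed for nonlinear storage remains open.
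\end{abstract}

\section{Introduction and Main Result}
\label{sec:intro}

Suppose that $K$ nodes share a noiseless broadcast link. Some messages have been encoded and spread over the nodes, and every node now wishes to recover certain messages. Each message may have its own storage code, which can be replication, an erasure code, or any nonlinear map.

\begin{definition}
\label{def:problem}
A \emph{data exchange problem with message-wise coded storage} consists of
\begin{itemize}
\item independent messages $W_1,\dots,W_n$ on finite alphabets;
\item for each node $k$ and message $j$, a function $C_{kj}$ of $W_j$, such that $(C_{1j},\dots,C_{Kj})$ determines $W_j$; node $k$ stores $C_k=(C_{k1},\dots,C_{kn})$;
\item for each message $j$, a set $P_j$ of nodes that demand $W_j$, of size $p_j$.
\end{itemize}
\end{definition}

A \emph{communication scheme} has a fixed sequence of speakers $k_1,k_2,\dots$, in which a node may appear many times. In round $r$, node $k_r$ broadcasts a binary string $T_r$ of fixed length, computed from $C_{k_r}$ and the earlier strings. From its storage and the \emph{transcript} $X=(T_1,T_2,\dots)$, every node must recover its demands without error. The \emph{load} is the length of $X$, and $L^*$ denotes the least load of any scheme.

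Uncoded storage is the case in which each message is a uniform bit and each $C_{kj}$ is either $W_j$ or a constant. If bit $j$ is held by $q_j$ nodes outside $P_j$, Krishnan, Natarajan and Lalitha \cite{KNL} proved, for non-interactive schemes, that
\begin{equation}
\label{eq:umbrella}
L^*\ \geq\ \sum_{j:\,p_j>0}\frac{p_j}{p_j+q_j-1}.
\end{equation}
This bound grew out of the converse of Li et al.\ \cite{LMYA} for distributed computing, and essentially the same bound appears in \cite{YLMA}. It was shown in \cite{KNL} to imply converses for Coded Caching \cite{MaN,WTP,JCM}, Data Shuffling \cite{Wan} and Distributed Computing \cite{LMYA}. All these converses assume uncoded storage, and \cite{KNL} ends by asking for a general bound without that assumption.

The proof of \eqref{eq:umbrella} conditions on the contents of one node after another. A replicated bit survives this process until one of its holders is reached. An erasure-coded message, by contrast, can be revealed entirely by any $K/q_j$ nodes. It is therefore not clear that $q_j$ can be replaced by the \emph{amount} of storage spent on the message.

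We show that it can, at the cost of a factor that is never below $23/27$ and that tends to $1$ exponentially fast in the coding gain (Theorem~\ref{thm:main} and Corollary~\ref{cor:umbrella}). For linear storage there is no cost (Theorem~\ref{thm:linear}). Sections~\ref{sec:caching}--\ref{sec:computing} apply these results to caching, shuffling and computing. Section~\ref{sec:linear} treats linear storage, including codes that mix different messages.

\textit{Notations:} We write $[a]=\{1,\dots,a\}$. For a tuple $A$, the tuple $A_{-j}$ omits entry $j$. Entropies are in bits.

\subsection{A Converse for Coded Storage}

For message $j$, define its \emph{unmet demand}, its \emph{excess storage} and, when $d_j>0$, its \emph{gain} by
\[
d_j=\sum_{k\in P_j}H(W_j|C_{kj}),\qquad
x_j=\sum_{k\in[K]}H(C_{kj})-H(W_j),\qquad
g_j=1+\frac{x_j}{d_j}.
\]
Note that $x_j\geq0$. For $g\geq1$, put $\epsilon(g)=\min\{4/27,e^{-g}\}$ and
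\[
\Gamma(g)=\frac{1-e^{-c}}{c},\qquad\text{where $c\geq0$ solves } c+e^{-c}=g,
\]
with $\Gamma(1)=1$. Lemma~\ref{lem:gamma} in Appendix~\ref{app:gamma} shows that $\Gamma$ is convex and decreasing, and that
\begin{equation}
\label{eq:gammabounds}
\frac{1-\epsilon(g)}{g}\ \leq\ \Gamma(g)\ \leq\ \frac1g.
\end{equation}
For instance, $g\Gamma(g)$ exceeds $0.91$, $0.96$ and $0.99$ at $g=2$, $3$ and $5$ respectively.

Our main result is proved in Appendix~\ref{app:main}. The proof runs one scheme many times, on inputs drawn at random from finite pools of copies of the messages. Each run uses up some of the redundancy among the nodes, and the total redundancy is limited by the storage. The difficulty is that the copies gradually become known, so that later runs appear to deliver less. We restore a demand by hiding which copy was drawn. We then bound the cost of hiding by the entropy gained from enlarging a pool, and a scaling argument bounds these gains by the load of a single run.

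\begin{theorem}
\label{thm:main}
For every data exchange problem with message-wise coded storage,
\[
L^*\ \geq\ \sum_{j:\,d_j>0}\frac{d_j}{p_j}\,\Gamma(g_j).
\]
\end{theorem}

If the nodes in $P_j$ store nothing about $W_j$, then $d_j=p_jH(W_j)$, and \eqref{eq:gammabounds} gives a bound of the same shape as \eqref{eq:umbrella}.

\begin{corollary}
\label{cor:umbrella}
Suppose that every message has positive entropy and is demanded, and that $C_{kj}$ is constant for $k\in P_j$. Let $q_j=\sum_kH(C_{kj})/H(W_j)$. Then $g_j=(p_j+q_j-1)/p_j$ and
\[
L^*\ \geq\ \sum_{j}\bigl(1-\epsilon(g_j)\bigr)\frac{p_j}{p_j+q_j-1}\,H(W_j).
\]
\end{corollary}

For positive integers $p$ and $q$, the coefficient $p/(p+q-1)$ is attained by replication \cite{LMYA}: take $p+q$ nodes and, for each set of $p$ nodes, one long message that they demand and the other $q$ hold. Thus, at the same $p$ and $q$, no message-wise storage code improves on this construction by a fraction larger than $\epsilon((p+q-1)/p)$.

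Call the storage \emph{linear} if each $W_j$ is uniform on a vector space over a common finite field and each $C_{kj}$ is a linear map. The communication scheme need not be linear. The following theorem is proved in Section~\ref{sec:linear} and contains \eqref{eq:umbrella}.

\begin{theorem}
\label{thm:linear}
For message-wise linear storage, Theorem~\ref{thm:main} holds with $1/g_j$ in place of $\Gamma(g_j)$.
\end{theorem}

As in \cite{KNL}, our applications average the bound over a family of demands. We record this step once.

\begin{corollary}
\label{cor:average}
Consider a finite family of problems with message-wise coded storage. In each, exactly $n_0$ messages are demanded, each by $p$ nodes and each of entropy $b>0$. Suppose that, on average over the family and the demanded messages, a message occupies at most $qb$ bits of storage in total, and a node demanding it stores at most $\mu b$ bits of it, where $\mu<1$. Let $g=(p+q-1)/p$. Then the average of $L^*$ over the family is at least
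\[
n_0b\,(1-\mu)\,\Gamma\!\left(1+\frac{g-1}{1-\mu}\right)\ \geq\ \bigl(1-\epsilon(g)\bigr)(1-\mu)^2\,\frac{n_0b}{g}.
\]
For linear storage, the last expression is a lower bound even without the factor $1-\epsilon(g)$.
\end{corollary}

\begin{proof}
The function $d\,\Gamma(1+x/d)$, extended by $0$ at $d=0$, is the perspective of a convex function and hence convex. It increases with $d$ and decreases with $x$. The mean of $d_j$ is at least $(1-\mu)pb$, and that of $x_j$ is at most $(q-1)b$. Theorem~\ref{thm:main} and Jensen's inequality give the first expression. The argument of $\Gamma$ there lies in $[g,g/(1-\mu)]$, so \eqref{eq:gammabounds} gives the second. For linear storage, repeat the argument with Theorem~\ref{thm:linear}.
\end{proof}

\begin{remark}
The closest result for nonlinear codes that we know is Tian's recent converse for exact-repair regenerating codes \cite{Tian}, which extends the linear converses of \cite{PK,Duursma}. Suppose that a server holds everything, and that each message has a single demander, which stores nothing about it. Conditioned on the transcript, the messages then form an exact-repair code. In this case inequality (9) of \cite{Tian} gives the bound $n_0b/q$ of Corollary~\ref{cor:average} with no loss. Theorem~\ref{thm:main} also covers multicast demands and systems without a server, and it charges each message according to its own storage. Its proof does not use the conditional copies of \cite{Tian}. It borrows instead the area arguments of sparse-graph coding \cite{MMU} and the device of adding one variable to a random system \cite{ASS}.
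\end{remark}

\section{Coded Caching}
\label{sec:caching}

Consider $K$ clients and $N\geq K$ independent uniform files of $F$ bits. Client $k$ has a cache of $\mu_kNF$ bits, and $t=\sum_k\mu_k<K$. Following \cite{KNL}, set $\gamma=1$ if a server holds the library \cite{MaN}, and $\gamma=0$ if there is no server \cite{JCM}. In the latter case $t\geq1$ is necessary. The caches are filled first, and then each client requests one file.

For uncoded placement, \cite[Proposition 1]{KNL} bounds the worst-case load below by $\frac{K-t}{t+\gamma}F$. We allow \emph{file-wise coded placement}, in which a client caches an arbitrary function of each file.

\begin{proposition}
\label{prop:caching}
Under file-wise coded placement, the worst-case load is at least
\[
(K-t)\,\Gamma\!\left(1+\frac{K(t+\gamma-1)}{K-t}\right)F
\ \geq\ \bigl(1-\epsilon(t+\gamma)\bigr)\left(1-\frac tK\right)\frac{K-t}{t+\gamma}\,F.
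\]
\end{proposition}

\begin{proof}
Take the $N$ demand vectors in which the clients request $K$ cyclically consecutive files. Each client requests each file exactly once in this family. Since the files are independent, the entropies of the pieces in a cache sum to at most the cache size. On average, a requested file therefore occupies at most $(t+\gamma)F$ bits, and its requester holds at most $tF/K$ bits of it. Apply Corollary~\ref{cor:average} with $n_0=K$, $p=1$, $q=t+\gamma$ and $\mu=t/K$.
\end{proof}

Consider the device-to-device case $\gamma=0$, with equal caches and a fixed integer $t$. The scheme of \cite{JCM} has load $\frac{K-t}{t}F$. As $K\to\infty$, the ratio of our first bound to this load tends to $t\Gamma(t)\geq1-e^{-t}$. Moreover, $\Gamma(t)>1/(t+1)$, because $e^{-t}<1/(t+1)$. Hence, for large $K$, no file-wise placement and no amount of interaction lets the clients match the load $\frac{K-t}{t+1}F$ that a server achieves \cite{MaN}.

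\begin{remark}
For placements that may also mix files, Yu, Maddah-Ali and Avestimehr \cite{YMA} determined the server-based load within a factor of $2.00884$, and exactly in several regimes. Proposition~\ref{prop:caching} concerns a smaller class of placements. It is most useful when $t$ is small compared with $K$.
\end{remark}

\section{Decentralized Coded Data Shuffling}
\label{sec:shuffling}

In the model of Wan et al.\ \cite{Wan}, $N$ independent uniform data units of $B$ bits are divided into $K$ equal batches, one for each worker. A worker has $mNB/K$ bits of storage, where $1\leq m<K$, and must hold its own batch in full. A new division is then announced, and the workers communicate until each has its new batch.

For uncoded storage, the worst-case load is at least $\frac{N}{K-1}\cdot\frac{K-m}{m}B$ \cite{Wan,KNL}. We let a worker fill its spare storage with an arbitrary function of each of the other units.

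\begin{proposition}
Under such unit-wise coded storage, the worst-case load is at least
\[
\bigl(1-\epsilon(m)\bigr)\,\frac{K-m}{K-1}\cdot\frac{N}{K-1}\cdot\frac{K-m}{m}\,B.
\]
\end{proposition}

\begin{proof}
Take the $K-1$ nontrivial cyclic shifts of the batches. Each unit is demanded once by every worker other than its current owner. On average a unit occupies at most $mB$ bits, of which $B$ are at the owner. Apply Corollary~\ref{cor:average} with $n_0=N$, $p=1$, $q=m$ and $\mu=(m-1)/(K-1)$.
\end{proof}

\section{Coded Distributed Computing}
\label{sec:computing}

In the model of \cite{LMYA}, there are $N$ files and $Q$ reduce functions, where $\binom Ks$ divides $Q$. Each pair of a file and a function has an intermediate value of $T$ bits, and these values are independent and uniform. Every set of $s$ nodes is assigned $Q/\binom Ks$ functions, and its members need all intermediate values of those functions.

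If every file is mapped at $r$ nodes, then the nodes hold $rQNT$ bits in total. For integer $r$, the scheme of \cite{LMYA} then has load
\begin{equation}
\label{eq:cdc}
QNT\sum_{l=1}^{s}\frac{\binom{K-r}{l}\binom{r}{s-l}}{\binom Ks}\cdot\frac{l}{l+r-1}\ \leq\ \frac{s}{s+r-1}\,QNT.
\end{equation}
Suppose instead that each node stores an arbitrary function of each intermediate value, within the same total budget. We require the storage to be chosen before the assignment of functions is announced, as it can be in \cite{LMYA}. Otherwise a node could simply store what it will need.

\begin{proposition}
For $1\leq r<K$ and any such storage, the load for the worst assignment is at least
\[
\left(1-\epsilon\!\left(\frac{s+r-1}{s}\right)\right)\left(1-\frac rK\right)^2\frac{s}{s+r-1}\,QNT.
\]
\end{proposition}

\begin{proof}
Average over all assignments. The set of nodes demanding a given intermediate value is then a uniformly random $s$-subset of $[K]$. Apply Corollary~\ref{cor:average} with $n_0=QN$, $p=s$, $q=r$ and $\mu=r/K$.
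\end{proof}

Thus, for fixed integers $r,s$ and $K\to\infty$, coding the stored values one by one can lower the load \eqref{eq:cdc} by a fraction of at most $\min\{4/27,e^{-(s+r-1)/s}\}$.

\section{Linear Storage}
\label{sec:linear}

When stored symbols may mix messages, the amount of storage alone cannot give a bound like Corollary~\ref{cor:umbrella}. Let a server hold $n$ bits, and let client $k$ demand bit $k$ and store the sum of the other bits. The total storage is $2n$, yet one transmitted bit satisfies everyone. For linear storage we now give a bound that accounts for such mixing, and we derive Theorem~\ref{thm:linear} from it.

\subsection{A Bound That Allows Coding Across Messages}

Let the data be a uniform vector over a finite field, and let $\V$ be the space of linear functionals of it. We identify a subspace of $\V$ with the random variable that lists the values of its functionals. Node $k$ stores a subspace $C_k$ and must end up knowing a subspace $Y_k\supseteq C_k$. We assume $\sum_kC_k=\V$. Put
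\[
\sigma(U)=\sum_{k\in[K]}\dim(U\cap Y_k).
\]

\begin{definition}
A chain $0=U_0\subset U_1\subset\dots\subset U_m=\V$ is \emph{admissible with slopes} $\lambda_1\geq\dots\geq\lambda_m\geq1$ if, whenever $U_{i-1}\subseteq U\subseteq U_i$,
\[
\sigma(U)-\sigma(U_{i-1})\ \leq\ \lambda_i\,(\dim U-\dim U_{i-1}).
\]
\end{definition}

Such a chain always exists. Given $U_{i-1}$, choose $U_i\supsetneq U_{i-1}$ to maximize the increase of $\sigma$ per added dimension, and let $\lambda_i$ be the maximum. The slopes do not increase, since otherwise $U_{i+1}$ would have been a better choice than $U_i$. The last slope is at least $1$, since the $Y_k$ span $\V/U_{m-1}$. We call this a \emph{greedy chain}. It is a version of the Harder--Narasimhan filtration \cite{HN}.

\begin{theorem}
\label{thm:chain}
For an admissible chain, let $D_i=\sum_k\bigl[H(Y_k|C_k,U_{i-1})-H(Y_k|C_k,U_i)\bigr]$. Then $D_i>0$ implies $\lambda_i>1$, and
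\[
L^*\ \geq\ \sum_{i:\,D_i>0}\frac{D_i}{\lambda_i-1}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

In the example above, a greedy chain starts with the span of the sum of all bits. Then $\lambda_1=n+1$ and $D_1=n$, so the bound equals the true load $1$.

\subsection{Proof of Theorem~\ref{thm:linear}}

For message-wise linear storage, $\V$, $C_k$ and $Y_k$ are direct sums over the messages. Build a greedy chain for each message, and merge their steps in order of decreasing slope. Each step of the merged chain changes one summand. A subspace lying within a step is therefore itself a direct sum over the messages, and $\sigma$ is additive on such subspaces. So the merged chain is admissible.

Fix a message $j$ with $d_j>0$. Let $i$ range over its steps, and put $b_i=H(U_i|U_{i-1})$. Then
\[
\sum_iD_i=d_j,\qquad 0\leq D_i\leq p_jb_i,\qquad \sum_i(\lambda_i-1)b_i=d_j+x_j.
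\]
The last identity holds because $\sum_i\lambda_ib_i$ is the total entropy of the $j$th summands of the $Y_k$, which is $d_j+x_j+H(W_j)$. By the Cauchy--Schwarz inequality,
\[
\sum_{i:\,D_i>0}\frac{D_i}{\lambda_i-1}\ \geq\ \frac{d_j^2}{\sum_i(\lambda_i-1)D_i}\ \geq\ \frac{d_j^2}{p_j(d_j+x_j)}=\frac{d_j}{p_jg_j}.
\]
Summing over $j$ and applying Theorem~\ref{thm:chain} completes the proof.

\section{Conclusion}

The bound \eqref{eq:umbrella} depends very little on the storage being uncoded. With the storage overhead in place of the number of replicas, it holds unchanged for message-wise linear codes, and up to the factor $1-\epsilon(g)$ for all message-wise codes. We have not been able to remove this factor, and we know of no code showing that it is needed. Our applications lose a further factor $1-\mu$, because a node may already hold part of what it demands. Nonlinear storage that mixes different messages is not covered by our results.

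\appendices

\section{Properties of $\Gamma$}
\label{app:gamma}

For $c>0$, define
\[
\eta(c)=\frac{1-e^{-c}-ce^{-c}}{1-e^{-c}},\qquad u(c)=\frac{\eta(c)}{c^2}.
\]
The ratio $\eta(c)/c$ is the mean of the density proportional to $e^{-cy}$ on $[0,1]$, so it decreases with $c$. Hence $u$ is positive and decreasing. Direct differentiation gives
\begin{equation}
\label{eq:derivative}
\frac{d}{dc}\,\frac{1-e^{-c}}{c}=-(1-e^{-c})\,u(c).
\end{equation}

\begin{lemma}
\label{lem:gamma}
The function $\Gamma$ is convex and decreasing, and it satisfies \eqref{eq:gammabounds}.
\end{lemma}

\begin{proof}
Since $dg/dc=1-e^{-c}$, equation \eqref{eq:derivative} gives $\Gamma'(g)=-u(c)$, which is negative and increasing. Next, $1-g\Gamma(g)=e^{-c}(1-\Gamma(g))\geq0$. By Jensen's inequality, $\Gamma(g)=\int_0^1e^{-cy}\,dy\geq e^{-c/2}$. With $v=e^{-c/2}$ we get $1-g\Gamma(g)\leq v^2(1-v)\leq4/27$. Finally, $v^2(1-v)\leq e^{-c}(1-e^{-c})\leq e^{-c-e^{-c}}=e^{-g}$.
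\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix a scheme. Its transcript is a function $X=X(W_1,\dots,W_n)$, and its load is at least $H(X)$. Let $Y_{kj}=W_j$ if $k\in P_j$ and $Y_{kj}=C_{kj}$ otherwise, and let $Y_k=(Y_{k1},\dots,Y_{kn})$. Then
\begin{equation}
\label{eq:budget}
\sum_kH(Y_{kj})-H(W_j)=d_j+x_j.
\end{equation}
We use one standard property of interactive communication (cf.\ \cite{CN}). For any random variable $B$ jointly distributed with the inputs, the chain rule gives
\begin{equation}
\label{eq:speaker}
I(X;C_k|B)\ \geq\ \sum_{r:\,k_r=k}H(T_r|T_1,\dots,T_{r-1},B).
\end{equation}
The right sides sum over $k$ to $H(X|B)$.

\subsection{Running the Scheme on Pools of Copies}

Fix pool sizes $\bfm=(m_1,\dots,m_n)$ and an intensity $\nu\geq0$. Let $\bW$ consist of independent copies $W_{j,1},\dots,W_{j,m_j}$ of each $W_j$. Let $\bY_k$ consist of the values of $Y_{kj}$ on all copies of all messages. For a tuple $a\in\prod_j[m_j]$, write $X_a=X(W_{1,a_1},\dots,W_{n,a_n})$.

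Independently of $\bW$, give each tuple an independent Poisson number of \emph{runs}, with mean $\nu$. Let $G$ be the resulting multiset of tuples. The \emph{record} $\R$ consists of $G$ and the transcripts $X_a$ for $a\in G$. Define
\[
\Phi(\bfm,\nu)=H(\R|G)=I(\bW;\R),\qquad
S(\bfm,\nu)=\sum_kH(\bY_k|\R)-H(\bW|\R).
\]
The $\bY_k$ together determine $\bW$, so $S\geq0$. By \eqref{eq:budget}, $S(\bfm,0)=\sum_jm_j(d_j+x_j)$. If some $m_j=0$ there are no runs, so $\Phi=0$ and $S$ does not depend on $\nu$.

Now suppose that all $m_j\geq1$ and $\nu>0$. Put $\pi=\prod_jm_j$. The number of runs that use a given copy of $W_j$ is Poisson with mean $c_j=\nu\pi/m_j$. Let $A$ be a uniform tuple, independent of $(\bW,G)$, and define
\[
\ell=H(X_A|\R,A),\qquad \Delta=\sum_kI(X_A;\bY_k|\R,A)-\ell.
\]
Adding one run at $A$ raises $\Phi$ by $\ell$ and lowers $S$ by $\Delta$. The total number of runs is Poisson with mean $\nu\pi$, so
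\begin{equation}
\label{eq:nu}
\partial_\nu\Phi=\pi\ell,\qquad \partial_\nu S=-\pi\Delta.
\end{equation}

Fix $j$, and let $\R^-$ be the record of the runs that do not use the last copy $W_{j,m_j}$. Let $A^1,A^2,\dots$ be tuples drawn uniformly among those with $j$th entry $m_j$, independently of each other and of $(\bW,G)$. Put
\[
h_i=H\bigl(X_{A^i}\,\big|\,\R^-,A^1,\dots,A^i,X_{A^1},\dots,X_{A^{i-1}}\bigr),\qquad \theta_j=h_1-\ell.
\]
Thus $\theta_j$ measures how much more entropy a run has when its $j$th input has never been used. Let $\mathbf 1_j$ denote the $j$th unit vector.

\begin{lemma}
\label{lem:copy}
We have $\theta_j\geq0$ and
$\Phi(\bfm,\nu)-\Phi(\bfm-\mathbf 1_j,\nu)\geq c_j\ell+\eta(c_j)\,\theta_j$.
\end{lemma}

\begin{proof}
The pairs $(A^i,X_{A^i})$ are exchangeable given $\R^-$, and conditioning reduces entropy. Hence $H(X)\geq h_1\geq h_2\geq\dots\geq0$. Let $Z$ be Poisson with mean $c=c_j$. By the chain rule,
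\[
\Phi(\bfm,\nu)-\Phi(\bfm-\mathbf 1_j,\nu)=\E\sum_{i=1}^{Z}h_i.
\]
By symmetry among the copies of $W_j$, we may compute $\ell$ with $A_j=m_j$. This gives $\ell=\E h_{Z+1}$, and so $c\ell=\E[Zh_Z]$, where the term for $Z=0$ is zero. With $\delta_i=h_i-h_{i+1}\geq0$, it follows that
\begin{align*}
\theta_j&=\sum_{i\geq1}\delta_i\Pr(Z\geq i),\\
\Phi(\bfm,\nu)-\Phi(\bfm-\mathbf 1_j,\nu)-c\ell&=\sum_{i\geq1}\delta_i\,i\Pr(Z\geq i+1).
\end{align*}
Since $\Pr(Z\geq i)=\int_0^c y^{i-1}e^{-y}\,dy/(i-1)!$, we have
\[
\frac{i\Pr(Z\geq i+1)}{\Pr(Z\geq i)}=\frac{\int_0^cy^{i}e^{-y}\,dy}{\int_0^cy^{i-1}e^{-y}\,dy}.
\]
This ratio is nondecreasing in $i$ by the Cauchy--Schwarz inequality, and it equals $\eta(c)$ at $i=1$. Comparing the two series term by term proves the lemma.
\end{proof}

\subsection{The Redundancy Used by One Run}

\begin{lemma}
\label{lem:run}
There is a bounded function $\zeta(\bfm)$, independent of $\nu$ and tending to $0$ as $\min_jm_j\to\infty$, such that
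\[
\Delta\ \geq\ \sum_j\max\{d_j-p_j\theta_j,\ e^{-c_j}d_j\}-\zeta(\bfm).
\]
\end{lemma}

\begin{proof}
In this proof, $o(1)$ denotes a function with the properties required of $\zeta$. Let $V_j=W_{j,A_j}$, so that $X_A=X(V)$. The vector $V$ has the same law as $(W_1,\dots,W_n)$. Write $C_k(V)$ and $Y_k(V)$ for the values of $C_k$ and $Y_k$ on this input.

\textbf{The cost of hiding an index.} We first show that
\begin{equation}
\label{eq:hide}
I(X_A;A_j|\R,A_{-j})\ \leq\ \theta_j+o(1).
\end{equation}
Given $(\bW,G,A_{-j})$, the variable $V_j$ follows the empirical law of pool $j$. Couple it maximally with a variable $W^\circ$ that follows the true law of $W_j$. Then $W^\circ$ is independent of $(\bW,G,A_{-j})$, and $\Pr(W^\circ\neq V_j)=o(1)$ by the law of large numbers.

Let $X^\circ$ be the transcript obtained when $W^\circ$ replaces $V_j$. Fano's inequality gives $H(X_A|X^\circ)=o(1)$. Also, $(X^\circ,\R^-,A_{-j})$ has the same law as $(X_{A^1},\R^-,A^1_{-j})$. Therefore
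\[
H(X_A|\R,A_{-j})\ \leq\ H(X^\circ|\R^-,A_{-j})+o(1)=h_1+o(1).
\]
Subtracting $\ell$ gives \eqref{eq:hide}.

\textbf{Hiding the demands of a node.} Fix a set $J\subseteq[n]$ and a node $k$. Let $J_k=\{j\in J:k\in P_j\}$, and let $A'$ be $A$ with the entries in $J_k$ removed. Since $(A,\bY_k)$ determines $(A',Y_k(V))$,
\begin{align}
I(X_A;\bY_k|\R,A)
&\geq H(X_A|\R,A)-H(X_A|\R,A',Y_k(V))\nonumber\\
&=I(X_A;Y_k(V)|\R,A')-I(X_A;A|\R,A').\label{eq:split}
\end{align}
The entries of $A$ are independent of each other and of $\R$. The chain rule and \eqref{eq:hide} therefore give
\begin{equation}
\label{eq:hideall}
I(X_A;A|\R,A')\ \leq\ \sum_{j\in J_k}I(X_A;A_j|\R,A_{-j})\ \leq\ \sum_{j\in J_k}\theta_j+o(1).
\end{equation}
Node $k$ can compute $Y_k(V)$ from $C_k(V)$ and $X_A$. Hence
\begin{align}
I(X_A;Y_k(V)|\R,A')
&=I(X_A;C_k(V)|\R,A')+H(Y_k(V)|C_k(V),\R,A')\nonumber\\
&\geq I(X_A;C_k(V)|\R,A')+\sum_{j:\,k\in P_j}H\bigl(V_j\,\big|\,C_{kj}(V_j),V_{-j},\R,A'\bigr).\label{eq:decode}
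\end{align}

\textbf{The transmissions.} Bound the first term of \eqref{eq:decode} by \eqref{eq:speaker} with $B=(\R,A')$. Then enlarge $A'$ to $A$ in each conditional entropy, which can only decrease it. The resulting lower bounds sum over $k$ to $H(X_A|\R,A)=\ell$.

\textbf{The demands.} Consider a term of the sum in \eqref{eq:decode}. If $j\in J$, then $(V_{-j},\R,A')$ is a function of $(\bW,G,A_{-j})$. The term is thus at least the expected conditional entropy of $W_j$ given $C_{kj}$ under the empirical law of pool $j$. By the law of large numbers, this is $H(W_j|C_{kj})-o(1)$.

If $j\notin J$, then $(\R,A')$ determines whether the copy $W_{j,A_j}$ is used in some run of $G$. With probability $e^{-c_j}$ it is not. On that event, $V_j$ has the law of $W_j$ and is independent of $(V_{-j},\R,A')$. The term is thus at least $e^{-c_j}H(W_j|C_{kj})$.

Combining \eqref{eq:split}--\eqref{eq:decode} and summing over $k$, we obtain
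\[
\Delta\ \geq\ \sum_{j\in J}(d_j-p_j\theta_j)+\sum_{j\notin J}e^{-c_j}d_j-o(1).
\]
There are finitely many sets $J$, and the best one gives the lemma.
\end{proof}

\subsection{Scaling the Pools}

Fix weights $w_1,\dots,w_n>0$. For $\rho>0$ and $\tau\geq0$, let the pool sizes $M_j$ be independent Poisson variables with means $\rho w_j$, and set
\[
\nu=\frac{\rho\tau}{\prod_j(\rho w_j)},\qquad \Lambda=\prod_j\frac{M_j}{\rho w_j}.
\]
Then $\nu\pi=\rho\tau\Lambda$ and $\E\Lambda=1$. Write $\Et[\,\cdot\,]=\E[\Lambda\,\cdot\,]$. Under this probability law the variables $M_j-1$ are independent and Poisson with means $\rho w_j$. Consequently, as $\rho\to\infty$ with $\tau$ fixed, $\Et\zeta(\bM)\to0$ and $c_j\to\tau/w_j$ in probability.

Define
\[
f(\rho,\tau)=\rho^{-1}\E\,\Phi(\bM,\nu),\qquad s(\rho,\tau)=\rho^{-1}\E\,S(\bM,\nu).
\]
These are Poisson averages of quantities bounded by a linear function of $\bM$. They are therefore smooth and may be differentiated term by term. By \eqref{eq:nu}, $\partial_\tau f=\Et\ell$ and $\partial_\tau s=-\Et\Delta$. In particular, $0\leq f\leq\tau H(X)$.

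Fix $0<a<b$. Inequality \eqref{eq:speaker} with $B=(\R,A)$ shows that $\Delta\geq0$. Since also $s\geq0$,
\begin{equation}
\label{eq:storagearea}
\int_a^b\Et\Delta\,d\tau\ \leq\ s(\rho,0)=\sum_jw_j(d_j+x_j).
\end{equation}

Next we differentiate in $\rho$. The intensity $\nu$ is proportional to $\rho^{1-n}$, so
\[
\rho\,\partial_\rho(\rho f)=\sum_j\E\bigl[M_j\bigl(\Phi(\bM,\nu)-\Phi(\bM-\mathbf 1_j,\nu)\bigr)\bigr]-(n-1)\rho\tau\,\Et\ell.
\]
The quantities in square brackets vanish when $\Lambda=0$. When $\Lambda>0$, we have $M_j=\rho\tau\Lambda/c_j$. Applying Lemma~\ref{lem:copy} and dividing by $\rho$ yields
\[
f+\rho\,\partial_\rho f-\tau\,\partial_\tau f\ \geq\ \tau\sum_j\Et\left[\frac{\eta(c_j)\theta_j}{c_j}\right].
\]
Divide by $\tau^2$ and integrate over $[a,b]$. With $\Omega(\rho)=\int_a^bf(\rho,\tau)\tau^{-2}\,d\tau$, this gives
\begin{equation}
\label{eq:loadarea}
\int_a^b\sum_j\Et\left[\frac{\eta(c_j)\theta_j}{c_j\tau}\right]d\tau
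\ \leq\ \frac{f(\rho,a)}{a}-\frac{f(\rho,b)}{b}+\rho\,\Omega'(\rho)
\ \leq\ H(X)+\rho\,\Omega'(\rho).
\end{equation}
We have $0\leq\Omega\leq H(X)\ln(b/a)$. Hence $\liminf_{\rho\to\infty}\rho\,\Omega'(\rho)\leq0$, since otherwise $\Omega$ would grow at least logarithmically.

\subsection{Completing the Proof}

Add \eqref{eq:storagearea} and \eqref{eq:loadarea}, and apply Lemma~\ref{lem:run}. The contribution of message $j$ inside the expectation is
\[
\frac{\eta(c_j)\theta_j}{c_j\tau}+\max\{d_j-p_j\theta_j,\ e^{-c_j}d_j\},
\]
which is nonnegative. If $d_j>0$, it is a piecewise linear function of $\theta_j\geq0$, and its minimum is attained at $\theta_j=0$ or at $\theta_j=(1-e^{-c_j})d_j/p_j$. It is therefore at least
\[
d_j\min\left\{1,\ e^{-c_j}+\frac{(1-e^{-c_j})\,\eta(c_j)}{p_jc_j\tau}\right\},
\]
which is a bounded continuous function of $c_j$.

Let $\rho\to\infty$ along a sequence that attains the lower limit of $\rho\,\Omega'(\rho)$, and use bounded convergence. Then let $a\to0$ and $b\to\infty$, and substitute $\tau=w_jc$ in the $j$th integral. We obtain
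\begin{equation}
\label{eq:master}
H(X)+\sum_jw_j(d_j+x_j)\ \geq\ \sum_{j:\,d_j>0}w_jd_j\int_0^\infty\min\left\{1,\ e^{-c}+(1-e^{-c})\frac{u(c)}{p_jw_j}\right\}dc.
\end{equation}

It remains to choose the weights. If $d_j=0$, let $w_j\to0$. If $d_j>0$, take any $z_j>0$ and set $w_j=u(z_j)/p_j$. Since $u$ is decreasing, the minimum in \eqref{eq:master} equals its first argument for $c\leq z_j$ and its second argument for $c\geq z_j$. By \eqref{eq:derivative}, the $j$th term on the right equals
\[
w_jd_j\,(z_j+e^{-z_j})+\frac{d_j}{p_j}\cdot\frac{1-e^{-z_j}}{z_j}.
\]
As $d_j+x_j=d_jg_j$, we conclude that
\[
H(X)\ \geq\ \sum_{j:\,d_j>0}\frac{d_j}{p_j}\left[\frac{1-e^{-z_j}}{z_j}+u(z_j)\bigl(z_j+e^{-z_j}-g_j\bigr)\right].
\]
If $g_j>1$, choose $z_j$ with $z_j+e^{-z_j}=g_j$, so that the bracket equals $\Gamma(g_j)$. If $g_j=1$, the second term of the bracket is nonnegative, and the first tends to $\Gamma(1)=1$ as $z_j\to0$. This proves Theorem~\ref{thm:main}.

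\section{Proof of Theorem~\ref{thm:chain}}
\label{app:chain}

We need an entropic Brascamp--Lieb inequality for one step of a chain. Its proof is the induction on critical subspaces from \cite{CLL,BCCT}.

\begin{lemma}
\label{lem:BL}
Let $U'\subseteq U''$ be subspaces, and let $\beta_k\geq0$ satisfy
\begin{equation}
\label{eq:BLhyp}
\sum_k\beta_k\bigl[\dim(U\cap Y_k)-\dim(U'\cap Y_k)\bigr]\ \leq\ \dim U-\dim U'
\end{equation}
whenever $U'\subseteq U\subseteq U''$. Then every function $X$ of the data satisfies
\[
\sum_k\beta_k\bigl[I(X;Y_k|U')-I(X;Y_k|U'')\bigr]\ \leq\ I(X;U''|U').
\]
\end{lemma}

\begin{proof}
On subspaces, $H(U)$ is modular and $H(U|X)$ is submodular. So for any subspaces $B_1,B_2$,
\[
I(X;B_1)+I(X;B_2)\ \leq\ I(X;B_1+B_2)+I(X;B_1\cap B_2).
\]
Take $B_1=Y_k+U'$ and $B_2=U''$, whose intersection is $Y_k'=U'+(Y_k\cap U'')$. This gives
\begin{equation}
\label{eq:single}
I(X;Y_k|U')-I(X;Y_k|U'')\ \leq\ I(X;Y_k'|U')\ \leq\ I(X;U''|U').
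\end{equation}

We induct on $\dim U''-\dim U'$, the case $0$ being trivial. By \eqref{eq:single}, we may discard every $k$ with $Y_k'=U'$. For each remaining $k$, taking $U=Y_k'$ in \eqref{eq:BLhyp} gives $\beta_k\leq1$. The permitted vectors $\beta$ thus form a polytope, and it suffices to prove the conclusion at a vertex.

Suppose that \eqref{eq:BLhyp} is tight at this vertex for some $U$ strictly between $U'$ and $U''$. Then the hypothesis holds for both pairs $(U',U)$ and $(U,U'')$. The two conclusions given by induction add up to the desired one.

Otherwise, the only nontrivial constraints that can be tight are the one for $U=U''$ and the constraints $\beta_k\geq0$. The vertex then has at most one nonzero coordinate. That coordinate is at most $1$, so \eqref{eq:single} gives the conclusion.
\end{proof}

Now let $X$ be the transcript of any scheme, and put $y_i=I(X;U_i|U_{i-1})$. Then $H(X|U_{i-1})=\sum_{l\geq i}y_l$. By \eqref{eq:speaker} and correct decoding,
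\[
\sum_kI(X;Y_k|U_{i-1})=\sum_k\bigl[I(X;C_k|U_{i-1})+H(Y_k|C_k,U_{i-1})\bigr]\ \geq\ \sum_{l\geq i}(y_l+D_l).
\]
Apply Lemma~\ref{lem:BL} to the pair $(U_{l-1},U_l)$ with all $\beta_k=1/\lambda_l$, multiply by $\lambda_l$, and sum over $l\geq i$. This bounds the left side above by $\sum_{l\geq i}\lambda_ly_l$. Hence
\[
\sum_{l\geq i}\bigl[(\lambda_l-1)y_l-D_l\bigr]\ \geq\ 0\qquad\text{for every }i\in[m].
\]
For $\xi>0$, the numbers $\omega_i=1/(\lambda_i-1+\xi)$ are positive and nondecreasing. Multiply the $i$th inequality by $\omega_i-\omega_{i-1}$, where $\omega_0=0$, and add. We get
\[
H(X)=\sum_ly_l\ \geq\ \sum_l\omega_l(\lambda_l-1)y_l\ \geq\ \sum_l\frac{D_l}{\lambda_l-1+\xi}.
\]
A scheme exists, since the nodes can broadcast everything they store. Letting $\xi\to0$ therefore proves both assertions of the theorem.

\end{document}
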